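# When do discontinuous compensators force martingales to be tight?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient condition, on the laws of a sequence of increasing processes, for every sequence of locally square integrable martingales started at $0$ with these compensators to be tight. The condition is the same for Skorohod's $\mathcal J_1$ and $\mathcal M_1$ topologies. It follows that $\mathcal J_1$-convergence in law of the compensators to a process $A$ forces tightness if and only if the continuous part of $A$ is singular with respect to the compensator of its jumps, computed in the filtration of $A$. For a subordinator, this means that there is no drift or there are no jumps. We also show that, when the compensators $\mathcal J_1$-converge to an arbitrary $A$, finite dimensional convergence of the martingales to $W\circ A$, with $W$ a Brownian motion independent of $A$, implies $\mathcal J_1$-convergence.

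## 1. Introduction

Rémillard and Vaillancourt (2025) seek functional limit theorems for martingales $M_n$ whose compensators $\langle M_n\rangle$ converge only in law, in the $\mathcal J_1$-topology, to a discontinuous process $A$ such as a subordinator. Their setting raises a question that comes before the identification of any limit: for which $A$ does this convergence force $M_n$ to be tight?

Tightness is known when $A$ is continuous (Rebolledo, 1979) and, more generally, when $A$ is predictable in its own filtration (Jacod, Mémin and Métivier, 1983). No subordinator with jumps has either property. We find the exact condition. It holds for the Gamma process $G$, and it fails for $G(t)+bt$, however small $b>0$ is. We deduce it from a necessary and sufficient condition for arbitrary sequences of compensator laws, which need not converge.

The results are stated in Section 2. Section 3 compares them with earlier work and gives applications. Appendix A contains the tightness estimates, and Appendix B the construction behind the converse statements. The proofs are completed in Appendix C.

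## 2. Main results

A *martingale* is a real, càdlàg, locally square integrable martingale started at $0$. Its stochastic basis satisfies the usual conditions and may depend on $n$. Its quadratic variation is $[M]$, and its predictable quadratic variation, or compensator, is $\langle M\rangle$.

Let $\mathbb V$ be the set of non-decreasing càdlàg paths $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$. An *increasing process* has its paths in $\mathbb V$. We write
$$\alpha^d=\sum_{s\le\cdot}\Delta\alpha(s),\qquad \alpha^c=\alpha-\alpha^d,\qquad \alpha_{|t}=\alpha(\cdot\wedge t),$$
and $\alpha\prec\beta$ when $\beta-\alpha$ is non-decreasing. The compensator of a locally integrable increasing process $C$ is $C^p$. Finally, $1_H\cdot X=\int_0^\cdot 1_H\,dX$ and $J_T(x)=\sup_{t\le T}|\Delta x(t)|$. We cite Jacod and Shiryaev (2003) as JS.

### 2.1. Topologies and a first example

Weak convergence is denoted by $\rightsquigarrow$. For vector-valued processes, $\mathcal J_1$ refers to the Skorohod topology of $D([0,\infty),\mathbb R^d)$. Set
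$$\omega(x,\delta,T)=\sup\big\{\operatorname{dist}\big(x(t_2),[x(t_1),x(t_3)]\big):\ 0\le t_1<t_2<t_3\le T,\ t_3-t_1<\delta\big\}.$$
The $\mathcal M_1$-topology is weaker than $\mathcal J_1$, and we need only the following fact about it (Whitt, 2002, Section 12.9 and Theorem 12.12.3). If real processes $X_n$ started at $0$ are $\mathcal M_1$-tight, then for all $\varepsilon,T>0$ the variables $X_n(T)$ are tight and
$$\lim_{\delta\to0}\limsup_{n\to\infty}P\{|X_n(\delta)|+\omega(X_n,\delta,T)>\varepsilon\}=0.\tag{2.1}$$

**Example 2.1.** Let $G$ be a Gamma process, put $\xi_{n,k}=G((k+1)/n)-G(k/n)$, and let $Z_k$ be iid $N(0,1)$, independent of $G$. For $b\ge0$, set
$$M_n(t)=\sum_{k=1}^{\lfloor nt\rfloor}(\xi_{n,k-1}+b\,\xi_{n,k})^{1/2}Z_k,$$
with the filtration that reveals $(\xi_{n,k},Z_k)$ at step $k$. The conditional variances are $\xi_{n,k-1}+b/n$, so $\langle M_n\rangle$ $\mathcal J_1$-converges to $G(t)+bt$.

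For $b=0$ this is the Linnik example of Rémillard and Vaillancourt (2025). Let $b>0$. With probability bounded away from $0$, some $\xi_{n,k}$ with $1\le k<n$ exceeds $1$, while $Z_k>1$ and $Z_{k+1}<-1$. Then $M_n$ rises by more than $\sqrt b$ and falls by more than $1$ at the next step. Hence $M_n$ is not even $\mathcal M_1$-tight.

In this example, the martingale uses the drift of its compensator to jump just before the compensator does. The hypothesis below rules this out.

### 2.2. Hypotheses and main results

For $\alpha\in\mathbb V$, consider the times that shortly precede a rise:
$$B(\alpha)=B(\alpha;\varepsilon,\delta,T)=\{s\in(0,T]:\ \alpha(s+\delta)-\alpha(s)>\varepsilon\}.$$
A Borel set $\Gamma\subset\mathbb V\times(0,\infty)$ is *non-anticipating* if $(\alpha,t)\in\Gamma\iff(\alpha_{|t},t)\in\Gamma$. Write $\Gamma(\alpha)$ for its section at $\alpha$. We call $\Gamma$ an $(\varepsilon,\delta,T)$-*alarm for* $\alpha$ if
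$$\int_{(0,T]}1_{\Gamma(\alpha)}\,d\alpha\le\varepsilon\qquad\text{and}\qquad\int1_{B(\alpha)\setminus\Gamma(\alpha)}\,d\alpha=0.\tag{2.2}$$
Thus an alarm is on before every rise, but little variance accumulates while it is on. For an increasing process $A$, let
$$r(A;\varepsilon,\delta,T)=\inf_\Gamma P\{\Gamma\text{ is not an }(\varepsilon,\delta,T)\text{-alarm for }A\},$$
where the infimum is over non-anticipating sets. This number depends only on the law of $A$, and it is non-decreasing in $\delta$.

**Hypothesis 2.1.** For all $\varepsilon,T>0$:

- (a) the variables $A_n(T)$ are tight;
- (b) $\lim_{\delta\to0}\limsup_nP\{A_n(\delta)>\varepsilon\}=0$;
- (c) $\lim_{\delta\to0}\limsup_n r(A_n;\varepsilon,\delta,T)=0$.

**Theorem 2.1.** *For any sequence of increasing processes $A_n$, the following are equivalent.*

- (i) *Hypothesis 2.1 holds.*
- (ii) *For every sequence of martingales with $\langle M_n\rangle\overset{Law}{=}A_n$, the sequence $(M_n,[M_n],\langle M_n\rangle)$ is $\mathcal J_1$-tight.*
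- (iii) *Every sequence of martingales with $\langle M_n\rangle\overset{Law}{=}A_n$ is $\mathcal M_1$-tight.*

When only the limit of the compensators is prescribed, the condition takes a simpler form. Let $\mathbb F^A$ be the usual augmentation of the natural filtration of $A$. Let $\tilde A$ be the $\mathbb F^A$-compensator of $\sum_{s\le\cdot}(\Delta A(s)\wedge1)$.

**Definition 2.1.** An increasing process $A$ is *separated* if $A^d=1_\Pi\cdot A$ for some $\mathbb F^A$-predictable set $\Pi$.

**Theorem 2.2.** *For any increasing process $A$, the following are equivalent.*

- (i) *$A$ is separated.*
- (ii) *The measures $dA^c$ and $d\tilde A$ are almost surely mutually singular.*
- (iii) *For every sequence of martingales with $\langle M_n\rangle\overset{\mathcal J_1}{\rightsquigarrow}A$, the sequence $(M_n,[M_n],\langle M_n\rangle)$ is $\mathcal J_1$-tight.*
- (iv) *Every sequence of martingales with $\langle M_n\rangle\overset{Law}{=}A$ for all $n$ is $\mathcal M_1$-tight.*

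Suppose that $A$ has independent increments and no fixed discontinuities, and that its jumps have intensity $\nu(dt,dx)$. Then $A^c$ is deterministic and $d\tilde A(t)=\int(x\wedge1)\,\nu(dt,dx)$. This gives the next statement.

**Corollary 2.3.** *For such an $A$, properties (i)–(iv) hold if and only if $dA^c(t)$ and $\int(x\wedge1)\,\nu(dt,dx)$ are mutually singular. For a subordinator, they hold if and only if the drift or the Lévy measure is zero.*

The last theorem places no restriction on $A$.

**Theorem 2.4.** *Let $M_n$ be martingales with $\langle M_n\rangle\overset{\mathcal J_1}{\rightsquigarrow}A$.*

- (a) *One can write $M_n=M_n'+M_n''$, where $M_n'$ and $M_n''$ are $\mathcal J_1$-tight sequences of martingales whose compensators $\mathcal J_1$-converge in law to $A^c$ and $A^d$ respectively.*
- (b) *Suppose also that, along a dense set of times, the finite dimensional distributions of $M_n$ converge to those of $W\circ A$, where $W$ is a Brownian motion independent of $A$. Then $(M_n,\langle M_n\rangle)$ is $\mathcal J_1$-tight and $M_n\overset{\mathcal J_1}{\rightsquigarrow}W\circ A$.*

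None of these results requires uniform integrability or a Lindeberg condition.

## 3. Martingale arrays and semimartingales

### 3.1. Earlier work

Rebolledo's criterion (JS, Theorem VI.4.13) assumes that all limit points of $\langle M_n\rangle$ are continuous. The work closest to ours is that of Jacod, Mémin and Métivier (1983), presented in JS, Section VI.5. It allows discontinuous limits under additional conditions, since tightness of the compensators alone is not enough. The condition there on the limit law asks that $A$ be predictable for its own filtration. Such a process is separated, with $\Pi=\{\Delta A>0\}$. Theorem 2.2 weakens this sufficient condition to one that is also necessary.

Kurtz's criterion, Aldous's (1978) criterion and the $\mathcal M_1$ characterization of Szymanski and Wunderlich (2026) bear on the processes themselves rather than on their compensators. Søjmark and Wunderlich (2023) pass from $\mathcal M_1$-tightness to $\mathcal J_1$-tightness for a given sequence of local martingales, under an integrability condition. Brutsche (2026) obtains discontinuous limits for arrays, with continuous limiting compensators. Theorem 2.4(b) is in the spirit of Loynes (1976) and Aldous (1989). The latter deduces functional convergence of uniformly integrable martingales from finite dimensional convergence to a continuous limit.

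**Remark 3.1.** Our negative results do not conflict with the main theorem of Rémillard and Vaillancourt (2025), which we do not use. Besides $A_n\overset{\mathcal J_1}{\rightsquigarrow}A$, it assumes that $A_n(\infty)=\infty$ and that $E\,A_n(\tau_n(t))\to t$ for all $t$, where $\tau_n(t)=\inf\{s:A_n(s)>t\}$. These assumptions force $A$ to be continuous. Otherwise, for some $t,\varepsilon>0$, the law of $A$ charges the open set
$$\{\alpha:\ \alpha(s-)<t\text{ and }\alpha(s)>t+\varepsilon\text{ for some }s\}.$$
Since $A_n(\tau_n(t))\ge t$ always holds, this gives $\liminf_nE\,A_n(\tau_n(t))>t$.

### 3.2. Applications

**Example 3.1.** Let $X_{n,k}$ be square integrable martingale differences for filtrations $\mathcal G_{n,k}$, and suppose that
$$\sum_{k\le\lfloor n\cdot\rfloor}E(X_{n,k}^2\mid\mathcal G_{n,k-1})\overset{\mathcal J_1}{\rightsquigarrow}A.$$
If $A$ is a pure jump process, the partial sums are $\mathcal J_1$-tight, whatever the conditional laws of the $X_{n,k}$. This covers Gamma, inverse Gaussian and driftless stable subordinators. The same conclusion holds for $A(t)=t+G(F(t))$ when $F\in\mathbb V$ is deterministic, continuous, strictly increasing and singular. In that case both $A^c$ and $A^d$ are strictly increasing.

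**Example 3.2.** Hypothesis 2.1 is not a property of the limit alone. Let $U$ be uniform on $[1,2]$ and let $A(t)=t+1_{\{t\ge U\}}$. Since $\tilde A$ is absolutely continuous and non-zero, $A$ is not separated.

Now let $A_n(t)=A(t)+U(t\wedge1)/n$, so that $A_n\to A$ uniformly. The value $A_n(1/2)$ reveals $U$. Hence $[U-\delta,U)$ is an alarm for $A_n$ whenever $3\delta\le\varepsilon\wedge1$. Every sequence of martingales with compensators $A_n$ is therefore tight, although some sequence with compensator $A$ is not.

The sufficient condition extends to semimartingales. This should be compared with JS, Theorem VI.5.17.

**Theorem 3.1.** *Let $X_n$ be $\mathbb R^d$-valued semimartingales started at $0$, with characteristics $(\mathsf B_n,\mathsf C_n,\nu_n)$ for the truncation $x1_{\{|x|\le1\}}$. Suppose that $J_T(X_n)$ is tight for every $T$, and that*
$$\operatorname{Var}(\mathsf B_n)+\operatorname{tr}\mathsf C_n+(|x|^2\wedge1)*\nu_n\prec A_n,$$
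*where $\operatorname{Var}$ denotes total variation and $A_n$ is a predictable increasing process. If $A_n$ satisfies Hypothesis 2.1, in particular if it $\mathcal J_1$-converges in law to a separated process, then $X_n$ is $\mathcal J_1$-tight.*

## Appendix A. Tightness

Let $F$ be a predictable increasing process and let $\theta\ge0$. The set $I=\{F\le\theta\}$ is a predictable interval starting at $0$. It satisfies $1_I\cdot F\le\theta$, and $1_I\cdot X=X$ on $I$ for every semimartingale $X$ started at $0$. Markov's inequality then gives two bounds of the type due to Lenglart (1977):
$$P\{C(T)\ge x\}\le\frac\theta x+P\{C^p(T)>\theta\},\tag{A.1}$$
$$P\Big\{\sum_i|M(t_i)-M(t_{i-1})|^2\ge x\Big\}\le\frac\theta x+P\{\langle M\rangle_T>\theta\}.\tag{A.2}$$
Here $C$ is an adapted, locally integrable increasing process, $M$ is a martingale, and $(t_i)$ is a partition of $[0,T]$.

Consider an $\mathbb R^d$-valued process $X=M+V$. The coordinates of $M$ are martingales, whose compensators add up to $\langle M\rangle$. The process $V$ is adapted, càdlàg, of finite variation and started at $0$. Put
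$$K=\operatorname{Var}\Big(V-\sum_{s\le\cdot}\Delta V(s)\Big)+\sum_{s\le\cdot}\big(|\Delta V(s)|\wedge1\big),$$
so that $|V(t)-V(s)|\wedge1\le K(t)-K(s)$ for $s\le t$. We say that a predictable increasing process $A$ *controls* $X$ if $\langle M\rangle+K^p\prec A$. In that case $1_H\cdot A$ controls $1_H\cdot X$ for every predictable set $H$.

The $\eta$-*oscillation times* of $X$ are $S_0=0$ and
$$S_{j+1}=\inf\{t>S_j:\ |X(t)-X(S_j)|\ge\eta\}.$$

**Lemma A.1.** *If $A$ controls $X$, then for $0<\eta\le1$, $\theta\ge0$ and $m\ge1$,*
$$P\{S_m<\infty,\ A(S_m)\le\theta\}\le\frac{4\theta}{m\eta^2}.$$
*Moreover, almost surely, $X$ is constant on every interval on which $A$ is constant.*

*Proof.* Let $\hat M$ and $\hat K$ be the integrals of $1_{\{A\le\theta\}}$ with respect to $M$ and $K$. On the event considered, each of the $m$ quantities
$$|\hat M(S_j)-\hat M(S_{j-1})|^2+\hat K(S_j)-\hat K(S_{j-1})$$
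is at least $\eta^2/4$. Their sum has expectation at most $\theta$, which proves the inequality. For the last claim, take $\theta=0$ and $m=1$, apply the inequality to $1_{(q,\infty)}\cdot X$ for rational $q$ and $\eta$, and use right continuity. ∎

**Proposition A.2.** *Suppose that $A_n$ controls $X_n$ and satisfies Hypothesis 2.1, and that $J_T(X_n)$ is tight for every $T$. Then $X_n$ is $\mathcal J_1$-tight.*

*Proof.* Fix $T>0$ and $\eta,p\in(0,1)$. Choose $\ell$, $m$ and $\varepsilon$, in this order, so that
$$\sup_nP\{A_n(T)>\ell\}\le p,\qquad\frac{4\ell}{m\eta^2}\le p,\qquad\frac{4m\varepsilon}{\eta^2}\le p.$$
There are $\delta>0$ and non-anticipating sets $\Gamma_n$ such that, for large $n$, the event
$$\Omega_n=\{A_n(T)\le\ell,\ A_n(\delta)\le\varepsilon,\ \Gamma_n\text{ is an }(\varepsilon,\delta,T)\text{-alarm for }A_n\}$$
has probability at least $1-3p$. Fix such an $n$, and drop the index from $A_n$, $X_n$ and $\Gamma_n$.

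Since $A$ is predictable, so is the $\mathbb V$-valued process $t\mapsto A_{|t}$. Hence $H=\Gamma(A)$ is a predictable set. Let $Y=1_{H^c}\cdot X$, and let $S_j$ be the $\eta$-oscillation times of $Y$. Lemma A.1, applied to $1_H\cdot X$ and to $Y$, gives
$$P\Big(\Omega_n\cap\Big\{\sup_{t\le T}|X(t)-Y(t)|>\eta\Big\}\Big)\le p,\qquad P(\Omega_n\cap\{S_m\le T\})\le p.$$

We claim that, almost surely on $\Omega_n\cap\{S_j\le T\}$,
$$A(S_j+\delta/2)-A(S_j)\le\varepsilon.\tag{A.3}$$
For $j=0$ this follows from $A(\delta)\le\varepsilon$. For $j\ge1$, the process $Y$ is not constant on $[u,S_j]$, where $u=(S_j-\delta/2)^+$. By Lemma A.1, the measure $1_{H^c}\,dA$ charges $(u,S_j]$. By (2.2), this interval contains a point $s\notin B(A)$. The left side of (A.3) is then at most $A(s+\delta)-A(s)\le\varepsilon$.

By (A.3) and Lemma A.1 applied to $1_{(S_j,\infty)}\cdot Y$,
$$\sum_{j=0}^{m-1}P\big(\Omega_n\cap\{S_j\le T,\ S_{j+1}\le S_j+\delta/2\}\big)\le\frac{4m\varepsilon}{\eta^2}\le p.$$

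Thus, with probability at least $1-6p$, the times $S_j$ cut $[0,T)$ into intervals on which $X$ oscillates by at most $4\eta$. All these intervals, except possibly the last, are longer than $\delta/2$. On the same event,
$$\sup_{t\le T}|X(t)|\le\eta+m\{\eta+J_T(X)\}.$$
The two conditions of the standard tightness criterion (JS, Theorem VI.3.21) follow. ∎

## Appendix B. Martingales with a prescribed compensator

**Lemma B.1.** *Let $C$ be a locally integrable increasing process, adapted to a filtration $\mathbb H$, with compensator $A$. Let $W$ be a Brownian motion independent of $\mathcal H_\infty$. Then, in a suitable filtration, $M=W\circ C$ is a martingale with $\langle M\rangle=A$.*

*Proof.* Put $\mathcal W_t=\sigma\{W(u\wedge C(t)):u\ge0\}$, and use the usual augmentation of the filtration $\mathcal H_t\vee\mathcal W_t$. Stop all processes at an $\mathbb H$-stopping time $R$ with $E\,C(R)<\infty$.

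Conditioning on $\mathcal H_\infty$ shows that $M$ and $M^2-C$ have the martingale property for $\mathcal H_\infty\vee\mathcal W_t$. By independence, $C-A$ has it for $\mathcal H_t\vee\sigma(W)$. All three processes are adapted to the smaller filtration $\mathcal H_t\vee\mathcal W_t$, so they have the martingale property there as well. Finally, $A$ remains predictable. ∎

In particular, taking $\mathcal H_t=\sigma(A)$ for all $t$ shows that $W\circ A$ has compensator $A$.

In the rest of this appendix, $A$ is the canonical process on $\mathbb V$, with law $P$, and $T$ is fixed. Let $\mathcal N$ be the $\sigma$-field of non-anticipating sets, and put
$$\mu(d\alpha,ds)=P(d\alpha)\,1_{(0,T]}(s)\,d\alpha(s).$$
This measure is $\sigma$-finite on $\mathcal N$, since $\mu\{(\alpha,s):\alpha(s)\le\ell\}\le\ell$.

We need filtrations that make $A$ predictable while revealing very little of its future. Let $\rho_m(\alpha,t)$ be the first time $u\ge t$ which is a multiple of $2^{-m}$ or satisfies $\Delta\alpha(u)>2^{-m}$. Set
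$$Y_m(t)=\alpha_{|\rho_m(\alpha,t)}.$$
This is a left continuous step process with values in $\mathbb V$. Replacing $\alpha$ by $Y_m(t)$ changes neither $\alpha_{|t}$, nor $Y_{m+1}(t)$, nor $Y_m(s)$ for $s\le t$.

Consequently $\mathbb G^m=(\sigma(Y_m(t)))_{t\ge0}$ is a filtration. Its predictable $\sigma$-field $\mathcal P_m$ on $\mathbb V\times(0,\infty)$ is generated by $(Y_m(t),t)$, and $\mathcal P_m\supset\mathcal P_{m+1}\supset\mathcal N$. In particular, $A$ is $\mathbb G^m$-predictable.

**Lemma B.2.** *Every set $\Gamma\in\bigcap_m\mathcal P_m$ coincides $\mu$-almost everywhere with a set in $\mathcal N$.*

*Proof.* We have $1_\Gamma(\alpha,t)=1_\Gamma(Y_m(t),t)$ for all $m$. If $\Delta\alpha(t)>0$, then $Y_m(t)=\alpha_{|t}$ for large $m$. Hence $\Gamma\cap\{\Delta\alpha(t)>0\}\in\mathcal N$.

If $s<t$, then $\rho_m(\alpha,s)<t$ for large $m$, so $1_\Gamma(\alpha,s)=1_\Gamma(\alpha_{|t},s)$. Thus the restriction of $F=1_\Gamma\cdot\alpha^c$ to $[0,t]$ depends only on $\alpha_{|t}$. With the convention $0/0=0$, the function
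$$f(\alpha,t)=\limsup_{j\to\infty}\frac{F(t)-F(t-1/j)}{\alpha^c(t)-\alpha^c(t-1/j)}$$
is therefore $\mathcal N$-measurable. By Lebesgue's differentiation theorem, $f=1_\Gamma$ holds $d\alpha^c$-almost everywhere. On $\{\Delta\alpha(t)=0\}$ we may thus replace $\Gamma$ by $\{f=1\}$. ∎

**Proposition B.3.** *For every increasing process $A$, every $\varepsilon\in(0,1]$ and all $\delta,T>0$, there is a martingale $M$ with $\langle M\rangle\overset{Law}{=}A$ and*
$$P\{\omega(M,2\delta,T+\delta)>\sqrt\varepsilon\}\ge\frac{\varepsilon}{500}\,r(A;\varepsilon,\delta,T).$$

*Proof.* Write $r=r(A;\varepsilon,\delta,T)$ and $B=\{(\alpha,s):s\in B(\alpha)\}$. We construct a random time that falls in $B$ and whose compensator is dominated by $A$.

*Step 1: a maximal density.* This step adapts the classical argument by which a maximal matching yields a vertex cover. Let $\mathcal K$ be the class of Borel functions $k\ge0$ that vanish outside $B$ and satisfy
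$$\kappa(\alpha):=\int k(\alpha,s)\,d\alpha(s)\le1\quad P\text{-a.s.},\qquad\bar k:=E_\mu(k\mid\mathcal N)\le1\quad\mu\text{-a.e.}$$
This class is closed under increasing limits, and $\mu(k)\le1$ on it. It therefore has an element that is maximal up to $\mu$-null sets. To obtain one, start from $0$, choose at the $i$th step a majorant in $\mathcal K$ whose integral is within $2^{-i}$ of the largest possible, and pass to the limit.

Let $k$ be maximal. For $0<\theta<1$, put
$$B_\theta=B\cap\{\bar k\le1-\theta\}\cap\{\kappa\le1-\theta,\ \alpha(T)\le1/\theta\}.$$
Then $k+\theta^21_{B_\theta}\in\mathcal K$, so $\mu(B_\theta)=0$. Hence the non-anticipating set $\Gamma=\{\bar k\ge1\}$ satisfies the second condition in (2.2) almost surely on $\{\kappa<1\}$. Also $P\{\kappa=1\}\le\mu(k)$ and $\mu(\Gamma)\le\mu(k)$. By Markov's inequality,
$$r\le\mu(k)+\mu(k)/\varepsilon\le2\mu(k)/\varepsilon.$$

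*Step 2: a random time.* Let $k_m=E_\mu(k\mid\mathcal P_m)$. Apply the reverse martingale theorem on each set $\{\alpha(s)\le\ell\}$. Together with Lemma B.2, it gives $k_m\to\bar k\le1$ $\mu$-almost everywhere. Fix $m$ so large that $k'=k1_{\{k_m\le2\}}$ satisfies $\mu(k')\ge\mu(k)/2$.

On an extension of the space, choose a time $S\in(0,T]\cup\{\infty\}$ with
$$P(S\in ds\mid A)=\tfrac13\,k'(A,s)\,dA(s),\qquad0<s\le T.$$
Then $S\in B(A)$ almost surely on $\{S<\infty\}$, and
$$P\{S<\infty\}=\mu(k')/3\ge\varepsilon r/12.$$

Let $\mathbb G$ be the usual augmentation of $\mathbb G^m$. The dual $\mathbb G$-predictable projection of $1_{[S,\infty)}$ is
$$a=\tfrac13\int_0^{\cdot\wedge T}k_m1_{\{k_m\le2\}}\,dA\prec\tfrac23A.$$
Moreover $Z(t)=P(S>t\mid\mathcal G_t)\ge2/3$, because $P(S=\infty\mid A)\ge2/3$.

Let $\mathbb H$ be the smallest filtration that satisfies the usual conditions, contains $\mathbb G$ and makes $S$ a stopping time. By the formula of Jeulin and Yor (1978), the $\mathbb H$-compensator of $1_{[S,\infty)}$ is
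$$\Lambda=\int_0^{\cdot\wedge S}\frac{da(s)}{Z(s-)}\prec A.$$

*Step 3: the martingale.* The process $C=A-\Lambda+1_{[S,\infty)}$ is increasing, and its $\mathbb H$-compensator is $A$. By Lemma B.1, $M=W\circ C$ is a martingale with $\langle M\rangle=A$.

On $\{S<\infty\}$ we have $\Delta C(S)\ge1\ge\varepsilon$. Since $\Lambda$ is constant after $S$, we also have
$$C(S+\delta)-C(S)=A(S+\delta)-A(S)>\varepsilon.$$
Given $(A,S)$, the increments of $M$ over $((S-\delta/2)^+,S]$ and $(S,S+\delta]$ are thus independent centred Gaussian variables with variances at least $\varepsilon$. The first exceeds $\sqrt\varepsilon$ and the second is below $-\sqrt\varepsilon$ with probability at least $c^2$, where $c=P\{N(0,1)>1\}$. Since $c^2/12>1/500$, the result follows. ∎

## Appendix C. Proofs of the main results

For $\gamma>0$, write $\alpha^{(\gamma)}=1_{\{\Delta\alpha\le\gamma\}}\cdot\alpha$. The map $\alpha\mapsto(\alpha,\alpha^{(\gamma)})$ is $\mathcal J_1$-continuous at every path having no jump of size exactly $\gamma$ (JS, Proposition VI.2.7). Call $\gamma$ *regular* for $A$ if $A$ almost surely has no such jump. All but countably many $\gamma$ are regular.

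### C.1. Proof of Theorem 2.1

(i)⇒(ii). The process $X_n=(M_n,0,0)+(0,[M_n],\langle M_n\rangle)$ is controlled by $3\langle M_n\rangle$. This sequence satisfies Hypothesis 2.1, because $r(3A;3\varepsilon,\delta,T)=r(A;\varepsilon,\delta,T)$. Moreover,
$$J_T(X_n)\le[M_n]_T^{1/2}+[M_n]_T+\langle M_n\rangle_T,$$
and the right side is tight by (A.1). Proposition A.2 applies.

(ii)⇒(iii) is immediate.

(iii)⇒(i). The martingales $W\circ A_n$ have compensators $A_n$. With $c$ as above,
$$P\{W(A_n(t))>\sqrt x\}\ge c\,P\{A_n(t)>x\}.$$
Their $\mathcal M_1$-tightness therefore gives parts (a) and (b) of Hypothesis 2.1.

Suppose that part (c) fails. Since $r$ is non-increasing in $\varepsilon$, there are $\varepsilon\le1$, $T$, $\delta_j\to0$ and $n_j\uparrow\infty$ with $\inf_jr(A_{n_j};\varepsilon,\delta_j,T)>0$. Take $M_{n_j}$ from Proposition B.3, and take $M_n=W\circ A_n$ for the other indices. This sequence violates (2.1). ∎

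### C.2. Proof of Theorem 2.2

(i)⇔(ii). A predictable set $\Pi$ contains all jump times of $A$ almost surely if and only if $1_{\Pi^c}\cdot\tilde A=0$. Thus (i) says that some predictable set carries $d\tilde A$ and is $dA^c$-null, which implies (ii). Conversely, let $h$ be a predictable version of $d\tilde A/d(\tilde A+A^c)$ (JS, Proposition I.3.13). Under (ii), the set $\Pi=\{h>0\}$ has both properties.

(i)⇒(iii). By Theorem 2.1, it suffices to prove that Hypothesis 2.1 holds whenever $A_n\overset{\mathcal J_1}{\rightsquigarrow}A$ with $A$ separated. Parts (a) and (b) follow from the convergence. For part (c), fix $\varepsilon,T,p>0$.

Let $Q\subset(0,\infty)$ be a countable dense set of times at which $A$ is almost surely continuous, and take $T'\in Q$ with $T'>T$. Consider the sets $F\times(u,v]$, where $u<v$ belong to $Q$, $F\in\sigma\{\alpha(s):s\le u\}$, and $P\{A\in\partial F\}=0$. Their finite unions form a ring. This ring generates the predictable $\sigma$-field of the canonical filtration on $\mathbb V\times(0,\infty)$, and up to an evanescent set, $\Pi$ comes from that $\sigma$-field.

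Approximate $\Pi$ for the finite measure $P(A\in d\alpha)\,e^{-\alpha(T')}1_{(0,T']}(s)\,d\alpha(s)$. We obtain a member $I\subset\mathbb V\times(0,T']$ of the ring with
$$P\Big\{\int_{(0,T']}1_{I\triangle\Pi}\,dA<\varepsilon\Big\}>1-p.$$
On this event, $I(A)$ contains every $t\le T$ with $\Delta A(t)\ge\varepsilon$, and $\int1_I\,dA^c<\varepsilon$. Hence, for a small enough regular $\gamma$, the event
$$\Omega_0=\Big\{I(A)\supset\{t\le T:\Delta A(t)\ge\varepsilon\},\quad\int1_I\,dA^{(\gamma)}<\varepsilon\Big\}$$
has probability greater than $1-p$. Define the non-anticipating set
$$\Gamma=I\cap\{(\alpha,s):\Delta\alpha(s)\le\gamma\}.$$

By Skorohod's representation theorem, we may assume that $A_n\to A$ almost surely. We argue pathwise on $\Omega_0$, outside a null set. For large $n$ we have $I(A_n)=I(A)$, and this set is a finite union of intervals whose endpoints are continuity times of $A$. Therefore
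$$\int1_{\Gamma(A_n)}\,dA_n\longrightarrow\int1_{I(A)}\,dA^{(\gamma)}<\varepsilon.$$

We claim that there is $\delta_0>0$, depending on the path, such that $B(A_n;\varepsilon,\delta_0,T)\subset\Gamma(A_n)$ for all large $n$. Otherwise there are $n_j\to\infty$, $\delta_j\to0$ and $s_j\to s\le T$ with
$$s_j\notin\Gamma(A_{n_j}),\qquad A_{n_j}(s_j+\delta_j)-A_{n_j}(s_j)>\varepsilon.$$
Choose time changes $\lambda_j$ such that $\lambda_j-\mathrm{id}$ and $A_{n_j}-A\circ\lambda_j$ tend to $0$ locally uniformly. Both $\lambda_j(s_j)$ and $\lambda_j(s_j+\delta_j)$ tend to $s$. It follows that $\Delta A(s)\ge\varepsilon$ and, for large $j$,
$$\lambda_j(s_j)<s\le\lambda_j(s_j+\delta_j).$$
Thus $s$ is interior to $I(A)$, and $\Delta A_{n_j}(s_j)=\Delta A(\lambda_j(s_j))+o(1)\to0$. So $s_j\in\Gamma(A_{n_j})$ for large $j$, a contradiction.

We conclude that $\lim_{\delta\to0}\limsup_nr(A_n;\varepsilon,\delta,T)\le p$. As $p$ is arbitrary, part (c) holds.

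(iii)⇒(iv) is immediate.

(iv)⇒(i). By Theorem 2.1, the constant sequence $A$ satisfies Hypothesis 2.1. Choose $\delta_j$ and $\Gamma_j$ so that $\Gamma_j$ is a $(2^{-j},\delta_j,j)$-alarm for $A$ with probability at least $1-2^{-j}$. Almost surely, it is an alarm for all large $j$.

The process $U_j=1_{\Gamma_j^c}\cdot A^c$ is continuous and adapted. Hence the set
$$\Pi_j=\bigcup_{q\in\mathbb Q_+}\{t\in(q,j]:\ U_j(t)=U_j(q)\}$$
is $\mathbb F^A$-predictable and $dU_j$-null.

Suppose that $\Gamma_j$ is an alarm for $A$. The first condition in (2.2) gives $\int1_{\Pi_j}\,dA^c\le2^{-j}$. If $t\le j$ and $\Delta A(t)>2^{-j}$, then $((t-\delta_j)^+,t)\subset B(A)$. By the second condition, $U_j$ is constant on that interval, so $t\in\Pi_j$.

Therefore $\Pi=\limsup_j\Pi_j$ almost surely contains every jump time and is $dA^c$-null. ∎

### C.3. Proof of Theorem 2.4

(a) Write $A_n=\langle M_n\rangle$. For regular $\gamma$ we have $(A_n,A_n^{(\gamma)})\overset{\mathcal J_1}{\rightsquigarrow}(A,A^{(\gamma)})$. Also $A^{(\gamma)}\to A^c$ locally uniformly as $\gamma\to0$. A diagonal argument gives $\gamma_n\to0$ such that
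$$(A_n',A_n''):=\big(A_n^{(\gamma_n)},\,A_n-A_n^{(\gamma_n)}\big)\overset{\mathcal J_1}{\rightsquigarrow}(A^c,A^d).$$
The martingales $M_n'=1_{\{\Delta A_n\le\gamma_n\}}\cdot M_n$ and $M_n''=M_n-M_n'$ have compensators $A_n'$ and $A_n''$. Both $A^c$ and $A^d$ are separated. By Theorem 2.2, the sequences $(M_n',A_n')$ and $(M_n'',A_n'')$ are each $\mathcal J_1$-tight.

(b) It suffices to show that $J_T(M_n')\to0$ in probability for every $T$ in the given dense set. Indeed, all limit points of $(M_n',A_n')$ are then continuous, so its sum with $(M_n'',A_n'')$ is tight (JS, Proposition VI.3.26 and Corollary VI.3.33). The finite dimensional distributions then identify the limit of $M_n$. We shall see that the continuous part of $W\circ A$ uses all the variance $A^c$, leaving none for jumps of $M_n'$.

Fix such a $T$, and fix $\eta>0$. Let $\pi=(t_i)$ be a partition of $[0,T]$ whose non-zero points lie in the dense set, and let $\Delta_i$ denote increments along it. For $a>0$, put
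$$q(x)=\Big(\sum_i(\Delta_ix)^2\wedge a^2\Big)^{1/2}.$$
This functional is subadditive. Call a non-negative variable $R=R(n,\pi,a)$ *negligible* if, for every $\theta>0$,
$$\lim_{a\to0}\limsup_{|\pi|\to0}\limsup_{n\to\infty}P\{R>\theta\}=0.$$

Let $\nu_n$ be the compensator of the jump measure of $M_n'$, and put $\Lambda_n=1_{\{|x|>\eta\}}*\nu_n$. Write $M_n'=L_n+N_n$, where $N_n$ is the compensated sum of the jumps of absolute size greater than $\eta$. Then
$$\langle L_n\rangle\prec A_n'-x^21_{\{|x|>\eta\}}*\nu_n\prec A_n'-\eta^2\Lambda_n,\qquad\operatorname{Var}(N_n)^p\prec\frac2\eta A_n'.\tag{C.1}$$

*The variable $q(N_n)$ is negligible.* We have $q(N_n)^2\le a\operatorname{Var}(N_n)(T)$, and the total variation is tight by (C.1) and (A.1).

*The variable $q(M_n'')$ is negligible.* Take a regular $\gamma$, and take $n$ so large that $\gamma_n<\gamma$. The martingale $1_{\{\Delta A_n>\gamma\}}\cdot M_n$ is a step process with at most $A_n(T)/\gamma$ jumps in $[0,T]$. Its value of $q^2$ is thus at most $a^2A_n(T)/\gamma$. The remainder of $M_n''$ has compensator $(A_n'')^{(\gamma)}$, which converges in law to $(A^d)^{(\gamma)}$. This limit tends to $0$ locally uniformly as $\gamma\to0$. Apply (A.2) to the remainder, let $a\to0$, and then let $\gamma\to0$.

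*The variable $(q(L_n)^2-\langle L_n\rangle_T)^+$ is negligible.* Fix $\ell>0$. Let $\hat L=1_H\cdot L_n$, where $H$ is the predictable set
$$H=\bigcup_i\big\{t\in(t_{i-1},t_i]:\ \langle L_n\rangle_t-\langle L_n\rangle_{t_{i-1}}\le a^2,\ \langle L_n\rangle_t\le\ell\big\}.$$
The variables $d_i=(\Delta_i\hat L)^2\wedge a^2-\Delta_i\langle\hat L\rangle$ have non-positive conditional means given the past at time $t_{i-1}$. They satisfy $|d_i|\le a^2$ and $E\sum_i|d_i|\le2\ell$. Centring them and applying Chebyshev's inequality gives
$$P\Big\{\sum_id_i>\theta\Big\}\le\frac{2a^2\ell}{\theta^2}.$$
Now $\hat L=L_n$ on $[0,T]$ unless $A_n'(T)>\ell$ or $\max_i\Delta_iA_n'>a^2$. Since $A_n'$ has a continuous limit, the claim follows by taking the three limits and then letting $\ell\to\infty$.

By subadditivity and (C.1), there is a negligible $R$ such that
$$q(M_n)\le\big(A_n'(T)-\eta^2\Lambda_n(T)\big)^{1/2}+R.\tag{C.2}$$

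On the other hand, $q(M_n)$ converges in law to $q(W\circ A)$. Let $g_i$ be iid $N(0,1)$, independent of $A$. Then
$$q(W\circ A)^2\overset{Law}{=}\sum_i(g_i^2\Delta_iA)\wedge a^2\ \ge\ \sum_i(g_i^2\Delta_iA^c)\wedge a^2,$$
and the last sum tends to $A^c(T)$ in probability as $|\pi|\to0$.

Apply $x\mapsto1-e^{-x}$ to (C.2), take expectations, and take the three limits. With $\psi(x)=1-e^{-\sqrt x}$, we obtain
$$\liminf_nE\,\psi\big(A_n'(T)-\eta^2\Lambda_n(T)\big)\ge E\,\psi(A^c(T))=\lim_nE\,\psi(A_n'(T)).$$
The variables $A_n'(T)$ are tight, and $\psi'$ is bounded below by a positive constant on bounded intervals. Hence $\Lambda_n(T)\to0$ in probability. Finally, (A.1) applied to the number of jumps of $M_n'$ larger than $\eta$ in absolute value gives $P\{J_T(M_n')>\eta\}\to0$. ∎

### C.4. Proof of Theorem 3.1

Put $V_n=\mathsf B_n+\sum_{s\le\cdot}\Delta X_n(s)1_{\{|\Delta X_n(s)|>1\}}$ and $M_n=X_n-V_n$. The coordinates of $M_n$ are martingales with bounded jumps. In the notation of Appendix A,
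$$\langle M_n\rangle\prec\operatorname{tr}\mathsf C_n+|x|^21_{\{|x|\le1\}}*\nu_n,\qquad K_n^p\prec\operatorname{Var}(\mathsf B_n)+1_{\{|x|>1\}}*\nu_n.$$
Thus $A_n$ controls $X_n$, and Proposition A.2 applies. That convergence to a separated process implies Hypothesis 2.1 was shown in Section C.2. ∎

## References

Aldous, D. (1978). Stopping times and tightness. *Ann. Probab.*, 6:335–340.

Aldous, D. (1989). Stopping times and tightness II. *Ann. Probab.*, 17:586–595.

Brutsche, J. (2026). Stable convergence of partial sum processes towards discontinuous limits. arXiv:2608.12740.

Jacod, J., Mémin, J., and Métivier, M. (1983). On tightness and stopping times. *Stochastic Process. Appl.*, 14:109–146.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd edition. Springer.

Jeulin, T. and Yor, M. (1978). Grossissement d'une filtration et semi-martingales: formules explicites. In *Séminaire de Probabilités XII*, Lecture Notes in Math. 649, 78–97. Springer.

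Lenglart, E. (1977). Relation de domination entre deux processus. *Ann. Inst. H. Poincaré Sect. B*, 13:171–179.

Loynes, R. M. (1976). A criterion for tightness for a sequence of martingales. *Ann. Probab.*, 4:859–862.

Rebolledo, R. (1979). La méthode des martingales appliquée à l'étude de la convergence en loi de processus. *Mém. Soc. Math. France*, 62.

Rémillard, B. and Vaillancourt, J. (2025). Central limit theorems for martingales-III: discontinuous compensators. arXiv:2506.22354, version of June 2025.

Søjmark, A. and Wunderlich, F. (2023). Weak convergence of stochastic integrals on Skorokhod space in Skorokhod's J1 and M1 topologies. arXiv:2309.12197.

Szymanski, G. and Wunderlich, F. (2026). An Aldous-type tightness characterisation for the $M_1$ topology: replacing global modulus control by local control at stopping times. arXiv:2610.27900.

Whitt, W. (2002). *Stochastic-Process Limits*. Springer.
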